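# Mortality of Symbolic Weighted Finite Automata with Polynomial Guards

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

This paper studies the mortality problem for symbolic weighted finite automata (SWFAs) whose guard functions are polynomials. An automaton is *mortal* if the transition matrix of some string is zero. For a minimal automaton, such a string is a forbidden factor: every input containing it has weight 0. More generally, we study the minimum rank of a transition matrix.

Weighted automata with symbolic transitions were considered by Herrmann and Vogler [7]. Suzuki [19] and Suzuki et al. [20] developed their theory over fields. In [19], polynomial guards arise by interpolation. The first example there replaces the weight tables of a weighted finite automaton (WFA) on $\{-1,0,1\}$ by polynomials, and the spectral algorithm fits polynomials to the matrices of finitely many letters. That work shows that several tractable problems on WFAs remain tractable for SWFAs. We ask the opposite question: *does an undecidable problem on WFAs remain undecidable once polynomials fill in the alphabet?*

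Mortality is a basic example of such a problem. Paterson [15] proved it undecidable for three states, Cassaigne et al. [4] for two letters and fifteen states, and Quartz et al. [17] for two states. Known efficient algorithms restrict the weights. For nonnegative integer matrices of joint spectral radius at most one, Kiefer and Mascle [10] compute a string of minimum rank in polynomial time. Chandelkar and Chadha [5] give a quadratic length bound in the case of finite codes. The Zariski closure of a matrix semigroup is computable [8], and closed irreducible monoids have a rich theory [16]. However, the closure can contain zero when the semigroup does not, as with the powers of 2.

The closest result we know comes from control theory. Artstein and Weiss [1] characterized when a controllable and observable system with one input and one output can be driven to zero by time-varying output feedback. Their transition matrices are $A+xB$ with $B$ of rank one. To our knowledge, decidability has not been established for general polynomial matrices, even of degree one.

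We show that, over the complex numbers, **filling in the alphabet makes mortality decidable in randomized polynomial time**, with no restriction on the number of states, the weights or the degree. The algorithm also computes the minimum rank. It rests on a dichotomy: if the transitions have no common invariant subspace, then either all long strings have the same rank or the automaton is mortal. We further show that an $n$-state automaton reaches its minimum rank on a string of length $O(n^3)$, whatever the degree.

We also determine the complexity and the limits of this phenomenon. Mortality is polynomial-time equivalent to identity testing of symbolic determinants. It becomes undecidable if the letters must be real, or if the zero target is replaced by a given matrix of rank one.

## Chapter 2. Preliminaries

### 2.1 Notation

Unless stated otherwise, $\mathbb F$ is an algebraically closed field and the alphabet is $\Sigma=\mathbb F^d$. The *transition relation* of an $n$-state SWFA with polynomial guards is an $n\times n$ matrix $\Delta$ of polynomials in $d$ variables. The class $\mathscr G^{\rm poly}$ of [19] is the case $d=1$. For $w=x_1\cdots x_\ell$, put $\Delta_w=\Delta(x_1)\cdots\Delta(x_\ell)$. With initial and final vectors $\vec\alpha,\vec\beta$, the SWFA represents $f(w)=\vec\alpha^{\top}\Delta_w\vec\beta$. Matrices act on row vectors, and $O$ is the zero matrix.

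We write $\operatorname{rk}(w)=\operatorname{rank}\Delta_w$ and define

$$\rho(\Delta)=\min_{w\in\Sigma^*}\operatorname{rk}(w),\qquad r_\ell=\max_{w\in\Sigma^\ell}\operatorname{rk}(w),\qquad r(\Delta)=r_n .$$

We call $\rho=\rho(\Delta)$ the *minimum rank* and $r=r(\Delta)$ the *generic rank*. The relation is *mortal* if $\rho=0$. For a minimal SWFA, $\operatorname{rk}(w)$ is the rank of the matrix $(f(pws))_{p,s\in\Sigma^*}$, so these notions depend only on $f$.

The relation $\Delta$ is *simple* if no subspace other than $0$ and $\mathbb F^n$ is invariant under all $\Delta_x$. A change of basis makes any $\Delta$ block upper triangular with simple diagonal blocks.

### 2.2 Facts from Algebra

Topological terms refer to the Zariski topology. The strings of rank $r_\ell$ form a nonempty open subset of the affine space $\Sigma^\ell$. We use the following standard facts [3, 11].

* **(F1)** Finitely many nonempty open subsets of an irreducible variety have a common point.
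* **(F2)** The image of an irreducible variety under a morphism to affine space has irreducible closure, and it contains a nonempty open subset of that closure. The dimension of the closure is the transcendence degree of the field generated by the coordinates of the morphism.
* **(F3)** An algebraic group acting on a nonempty variety has a closed orbit.
* **(F4)** If $\Delta$ is simple, the matrices $\Delta_w$ span $\mathbb F^{n\times n}$ (Burnside's theorem).

## Chapter 3. Minimum Rank of Symbolic Weighted Finite Automata

### 3.1 The Dichotomy Theorem

**Theorem 3.1.** *If $\Delta$ is simple, then $\rho(\Delta)\in\{0,r(\Delta)\}$.*

**Theorem 3.2.** *For every $\Delta$, the minimum rank is the sum of the minimum ranks of its simple diagonal blocks. It is attained by a string of length at most $2n^3+7n^2$.*

In particular, a simple relation with nonconstant determinant is always mortal.

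**Example 1.** The relation $\Delta(x)=\begin{pmatrix}1&1\\x^2&0\end{pmatrix}$ is simple and has $r=2$. Over $\mathbb C$, the string $(0,\sqrt{-1},0)$ has rank 0. On real strings the upper-left entry is at least 1, and the minimum rank is 1. Thus the dichotomy fails for the alphabets $\mathbb R$ and $\{0,1\}$.

**Example 2.** Let $\Delta(x)=X(x)Y(x)$, where

$$X(x)=\begin{pmatrix}x&0\\0&1\\1&0\end{pmatrix},\qquad Y(x)=\begin{pmatrix}x&1&0\\0&0&1\end{pmatrix}.$$

In terms of matrix units, the coefficients of $\Delta$ are $E_{11}$, $E_{12}+E_{21}$ and $E_{23}+E_{32}$, so $\Delta$ is simple. Every letter is singular. Nevertheless $\rho=r=2$, because $\det(Y(x)X(y))=-1$.

To prove the theorems, we first pass to $r\times r$ matrices that are generically invertible. We then show that strings of length $O(n^2)$ realize entire cosets of an algebraic group. Finally, we use a closed orbit of this group to move a surviving vector into a kernel.

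### 3.2 Regular Strings

A string is *regular* if it has length at least $n$ and rank $r$.

**Lemma 3.3.**

1. *If $\operatorname{rk}(uv)=\operatorname{rk}(v)$, then $\Delta_v=T\Delta_{uv}$ for some matrix $T$, and hence $\operatorname{rk}(uvw)=\operatorname{rk}(vw)$ for all $w$. Symmetrically, $\operatorname{rk}(vu)=\operatorname{rk}(v)$ implies $\Delta_v=\Delta_{vu}T$ for some $T$. For letters over an extension field, $T$ can be taken over the field generated over $\mathbb F$ by the coordinates of $u$ and $v$.*
2. *We have $r_\ell=r$ for all $\ell\ge n-r$.*
3. *If $r\ge1$, a string of length at least $n$ is regular if and only if all its factors of length $n$ are regular.*

Proof: (1) The row space of $\Delta_{uv}$ is contained in that of $\Delta_v$ and has the same dimension. The symmetric statement uses columns.

(2) The sequence $n=r_0,r_1,\dots$ is nonincreasing. Suppose $r_m=r_{m+1}$. By (F1), there are letters $x,y$ and $v\in\Sigma^m$ such that $xv$, $v$ and $vy$ all have rank $r_m$. By (1), so does $xvy$, and thus $r_{m+2}=r_{m+1}$. The sequence therefore decreases strictly until it becomes constant, which gives the claim.

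(3) By (2), every factor of length at least $n-1$ of a regular string has rank $r$. Conversely, suppose that $x$ is a letter, $|v|=n-1$ and $xv$ is regular. Then $\operatorname{rk}(xvw)=\operatorname{rk}(vw)$ by (1). Induction on the length completes the proof. ■

Until the end of Lemma 3.6, assume $r\ge1$. By (F1), we can fix $z\in\Sigma^n$ all of whose cyclic shifts are regular. By Lemma 3.3(3), every positive power of $z$ is regular.

Factor $\Delta_z=UV$ with $U\in\mathbb F^{n\times r}$ and $V\in\mathbb F^{r\times n}$, and put $\Gamma_w=V\Delta_wU$. Then

$$\Delta_{zwz}=U\Gamma_wV,\qquad \Gamma_{uzv}=\Gamma_u\Gamma_v. \tag{3.1}$$

Similar passages to a group at a fixed rank are used in [2, 8].

Let $\ell\ge n$. Each of the conditions "$zw$ is regular" and "$wz$ is regular" defines an open subset of $\Sigma^\ell$. Both subsets are nonempty, as prefixes and suffixes of powers of $z$ show. On their intersection $zwz$ is regular, so $\Gamma_w$ is invertible. Define

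$$D_\ell=\{\Gamma_w\mid w\in\Sigma^\ell\}\cap GL_r(\mathbb F),$$

and let $C_\ell$ be the closure of $D_\ell$ in $GL_r(\mathbb F)$. By (F2), $C_\ell$ is irreducible. Moreover, every $\Gamma_w$ with $|w|=\ell$ lies in the closure of $D_\ell$ in $\mathbb F^{r\times r}$.

### 3.3 Strings of a Fixed Length

Put $\delta=\max_{\ell\ge n}\dim C_\ell\le r^2$ and $\ell_0=r^2+2n$. The next proof is an algebraic version of the argument that the entropy increments of a random walk are nonincreasing [9].

**Lemma 3.4.** *We have $\dim C_\ell=\delta$ for all $\ell\ge\ell_0$.*

Proof: Call a string *generic* if the coordinates of its letters are independent indeterminates. The rank of a matrix of polynomials is the maximum rank of its specializations.

Let $p,\xi,s$ be generic strings of lengths $n,\ell,n$ in disjoint variables. Put $K=\mathbb F(p,s)$ and

$$t_\ell=\operatorname{trdeg}_K K(\Delta_{p\xi s}),$$

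where adjoining a string or a matrix means adjoining all its coordinates. Note that $t_0=0$.

We first show that the increments of $t_\ell$ are nonnegative and nonincreasing. Write $s=ys'$, where $y$ is a letter, and append a new generic letter $x$. The resulting string is $p(\xi y)(s'x)$. Hence

$$L_\ell=\mathbb F(p,\ s'x,\ \Delta_{p\xi sx})$$

has transcendence degree $2nd+t_{\ell+1}$ over $\mathbb F$. Since $\operatorname{rk}(sx)=\operatorname{rk}(s)=r$, Lemma 3.3(1) gives $L_\ell(y)=\mathbb F(p,s,x,\Delta_{p\xi s})$. This field has transcendence degree $2nd+t_\ell+d$. Therefore

$$t_{\ell+1}-t_\ell=d-\operatorname{trdeg}_{L_\ell}L_\ell(y)\ \ge 0. \tag{3.2}$$

Prepending another generic letter $x'$ gives the same configuration for $\ell+1$, with the same letter $y$ and with $L_{\ell+1}\subseteq L_\ell(x')$. Since $x'$ is independent of all the other letters,

$$\operatorname{trdeg}_{L_{\ell+1}}L_{\ell+1}(y)\ \ge\ \operatorname{trdeg}_{L_\ell(x')}L_\ell(x',y)=\operatorname{trdeg}_{L_\ell}L_\ell(y).$$

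Thus the increments (3.2) are nonincreasing.

Next we compare $t_\ell$ with $c_\ell=\dim C_\ell$. By (F2) and (3.1), $c_\ell=\operatorname{trdeg}_{\mathbb F}\mathbb F(\Delta_{z\xi z})$ for $\ell\ge n$.

The strings $zp$ and $sz$ have rank $r$, so $K(\Delta_{p\xi s})=K(\Delta_{zp\xi sz})$ by Lemma 3.3(1). This gives $t_\ell\le c_{\ell+2n}$.

The strings $pz$ and $zs$ also have rank $r$, so $K(\Delta_{pz\xi zs})=K(\Delta_{z\xi z})$. For $\ell\ge n$, this field has transcendence degree $c_\ell$ over $K$. Substituting $z\xi z$ for a generic middle string of length $\ell+2n$ preserves every polynomial relation over $K$ among the entries of the product. This gives $c_\ell\le t_{\ell+2n}$.

It follows that $\max_\ell t_\ell=\delta\le r^2$. Since the increments are nonincreasing nonnegative integers, $t_\ell=\delta$ for all $\ell\ge r^2$. For these $\ell$, we obtain $c_{\ell+2n}\ge\delta$. ■

Put $\ell_1=2\ell_0+n=2r^2+5n$. The next lemma adapts the classical argument on groups generated by irreducible sets [3, Chapter I].

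**Lemma 3.5.** *There are a closed subgroup $G\subseteq GL_r(\mathbb F)$ and an invertible matrix $\theta$ normalizing $G$ such that $D_\ell\subseteq G\theta^{\ell+n}$ for all $\ell\ge n$. Equality holds for all $\ell\ge\ell_1$.*

Proof: By (3.1), $D_kD_\ell\subseteq D_{k+n+\ell}$, and the same holds for the closures. Let $k\ge n$, $\ell\ge\ell_0$ and $g\in C_k$. The sets $gC_\ell$ and $C_\ell g$ are closed subsets of dimension $\delta$ in the irreducible set $C_{k+n+\ell}$, which also has dimension $\delta$. Hence

$$gC_\ell=C_{k+n+\ell}=C_\ell\, g. \tag{3.3}$$

Put $C=C_{\ell_0}$ and let $G=\{h\in GL_r(\mathbb F)\mid Ch=C\}$, a closed subgroup. For $g,g'\in C_k$, Equation (3.3) gives $Cg=Cg'$, so $C_k\subseteq Gg$. It also gives $gCg^{-1}=C$, so $g$ normalizes $G$. For $g\in C$ we obtain

$$C\subseteq Gg=gG\subseteq C.$$

Thus $G$ is irreducible of dimension $\delta$, and $C_\ell$ is a whole coset of $G$ whenever $\ell\ge\ell_0$.

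Let $\gamma_k$ be the coset containing $C_k$, viewed in the quotient of the normalizer of $G$ by $G$. We have $\gamma_k\gamma_\ell=\gamma_{k+n+\ell}$ for $k,\ell\ge n$. These elements therefore commute and satisfy $\gamma_{k+1}\gamma_n=\gamma_k\gamma_{n+1}$. With $\gamma=\gamma_{n+1}\gamma_n^{-1}$, we get $\gamma_k=\gamma_n\gamma^{k-n}$. The identity $\gamma_n^2=\gamma_{3n}$ now gives $\gamma_n=\gamma^{2n}$, so $\gamma_k=\gamma^{k+n}$. Take any $\theta\in\gamma$.

Finally, let $\ell\ge\ell_1$ and $g\in G\theta^{\ell+n}$. Put $k=\ell-n-\ell_0\ge\ell_0$. By (F2), both $D_{\ell_0}^{-1}g$ and $D_k$ contain a nonempty open subset of the coset $C_k$. They meet by (F1), so $g\in D_{\ell_0}D_k\subseteq D_\ell$. ■

### 3.4 Reducing the Rank

**Lemma 3.6.** *Let $\Delta$ be simple and $|u|,|v|\ge n$. Suppose that $\Gamma_u\ne O$ and that $\Gamma_v$ is singular. Then some string $w$ with $|w|\le\ell_1+r-1$ satisfies*

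$$\operatorname{rank}(\Gamma_u\Gamma_w\Gamma_v)<\operatorname{rank}\Gamma_u .$$

Proof: By (F4), the matrices $\Delta_w$ with $|w|\ge n$ span a two-sided ideal of $\mathbb F^{n\times n}$. This ideal is nonzero because $r\ge1$, so it is the whole algebra. The corresponding $\Gamma_w$ therefore span $\mathbb F^{r\times r}$. They lie in the closure of the group $\bigcup_{j\in\mathbb Z}G\theta^j$, so this group spans $\mathbb F^{r\times r}$ too.

By (F3), $G$ has a closed orbit $\Omega_0$ in the projective space of $\mathbb F^r$. Each $\Omega_j=\Omega_0\theta^j$ is again a closed $G$-orbit. The elements of $G\theta^{k}$ map $\Omega_j$ onto $\Omega_{j+k}$. Furthermore, any given point of $\Omega_j$ is sent to any given point of $\Omega_{j+k}$ by one of them.

We claim that any $r$ consecutive orbits span $\mathbb F^r$. If adding $\Omega_{j+k+1}$ does not enlarge the span of $\Omega_j,\dots,\Omega_{j+k}$, then this span is invariant under $G$ and $\theta$, and hence equals $\mathbb F^r$. So each new orbit increases the dimension until it reaches $r$.

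Let $\widehat\Omega_j\subseteq\mathbb F^r$ be the closed cone over $\Omega_j$, including 0, and put

$$M_k=\{X\in\mathbb F^{r\times r}\mid \widehat\Omega_jX\subseteq\widehat\Omega_{j+k}\text{ for all }j\in\mathbb Z\}.$$

This set is closed, is stable under scalar multiplication, and contains $G\theta^k$. A nonzero matrix cannot annihilate a spanning set. The claim therefore yields the following property.

> $(\ast)$ If $O\ne X\in M_k$, then among any $r$ consecutive orbits there is one having a point in the row space of $X$.

Since $M_{|u|+n}$ is closed and contains $D_{|u|}$, it contains $\Gamma_u$. By $(\ast)$, the row space of $\Gamma_u$ contains a point $a\in\Omega_i$ for some $i$.

We next find a suitable point in the kernel of $\Gamma_v$. Choose an affine line $v(t)$ in $\Sigma^{|v|}$ with $v(0)=v$ and $\Gamma_{v(1)}$ invertible. Write the adjugate of $\Gamma_{v(t)}$ as $t^eX(t)$, where $X(t)$ is a polynomial matrix and $X(0)\ne O$. Then $X(t)\Gamma_{v(t)}$ is a scalar matrix for every $t$. As $\Gamma_v$ is singular, $X(0)\Gamma_v=O$.

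For all but finitely many $t$, the matrix $X(t)$ is a scalar multiple of $\Gamma_{v(t)}^{-1}\in G\theta^{-|v|-n}$. Hence $X(0)\in M_{-|v|-n}$. By $(\ast)$, its row space contains a point $b\in\Omega_j$ with

$$\ell_1\le j-i-n\le \ell_1+r-1 .$$

This point is annihilated by $\Gamma_v$.

Some element of $G\theta^{j-i}$ sends $a$ to $b$. By Lemma 3.5, that element equals $\Gamma_w$ for a string of length $j-i-n$. Thus $\Gamma_w\Gamma_v$ annihilates a nonzero vector in the row space of $\Gamma_u$. ■

Proof of Theorem 3.1: Suppose $\rho<r$. Extend a string of rank less than $r$ to length at least $n$. By Lemma 3.3(3), it has a nonregular factor $v\in\Sigma^n$. Then $\Gamma_v$ is singular.

Start with $u=v$. While $\Gamma_u\ne O$, replace $u$ by $uzwzv$, where $w$ is given by Lemma 3.6. By (3.1), each replacement lowers the rank of $\Gamma_u$. After at most $r-1$ replacements we have $\Gamma_u=O$, and so $\Delta_{zuz}=O$. ■

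Proof of Theorem 3.2: First let $\Delta$ be simple. If $\rho=r$, any string of length $n$ has minimum rank. Otherwise, the string $zuz$ above has length at most

$$3n+(r-1)(3n+\ell_1+r-1)\le 3n+(n-1)(2n^2+9n-1)\le 2n^3+7n^2 .$$

For general $\Delta$, we use the block argument of Kiefer and Mascle [10, Section 3.2]. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. On the other hand,

$$\operatorname{rank}\left[\begin{pmatrix}A&*\\O&*\end{pmatrix}\begin{pmatrix}*&*\\O&B\end{pmatrix}\right]\le\operatorname{rank}A+\operatorname{rank}B,$$

as one sees by writing the product as a sum of two products of a block column and a block row. By induction, concatenating minimum-rank strings for the diagonal blocks, in order, attains the sum of their minimum ranks. The length bound follows because $2n^3+7n^2$ is superadditive. ■

## Chapter 4. Deciding Mortality

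### 4.1 Problem Setup

In this chapter $\Sigma=\mathbb C^d$. The input is a relation $\Delta$ with rational coefficients. Each guard is a list of monomials, with coefficients in binary and exponents in unary. Let $k\ge1$ bound the total degree of the guards.

We compare mortality with a standard problem. An *algebraic branching program* (ABP) is an acyclic graph with a source and a sink, whose edges carry affine forms over $\mathbb Q$ in commuting variables. It computes the sum, over all paths from source to sink, of the product of the labels. *ABP identity testing* asks whether this polynomial is zero. It is polynomial-time equivalent to testing whether the determinant of a matrix of affine forms is zero [12, 13].

### 4.2 Minimum Rank Algorithm

Let $e_i(w)$ be the $i$th elementary symmetric function of the eigenvalues of $\Delta_w$, with $e_0=1$. It is a polynomial on $\Sigma^n$. We write $0^n$ for the string of $n$ zero letters.

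**Lemma 4.1.** *Suppose $\rho\in\{0,r\}$, and let $j$ be the largest index with $e_j(0^n)\neq0$. If $e_j,\dots,e_n$ are all constant on $\Sigma^n$, then $\rho=j$. Otherwise $\rho=0$.*

Proof: The largest $i$ with $e_i(w)\ne0$ is the number of nonzero eigenvalues of $\Delta_w$, which equals $\operatorname{rk}(w^n)$.

If $\rho=r$, this number is $r$ for every $w\in\Sigma^n$. Then $j=r$, and $e_i$ vanishes identically for $i>r$. The polynomial $e_r$ has no complex zero, so it is constant. Consequently, failure of the test implies $\rho=0$.

If the test succeeds, then $\operatorname{rk}(w^n)=j$ for all $w\in\Sigma^n$. When $r=0$, this gives $j=0=\rho$. When $r\ge1$, taking $w=z$ gives $j=r$. Every string of length $n$ is then regular, so $\rho=r$ by Lemma 3.3(3). ■

The simple blocks may be defined only over extension fields. The next lemma lets us work over $\mathbb Q$ instead.

**Lemma 4.2.** *In deterministic polynomial time, one can put $\Delta$ into a block triangular form over $\mathbb Q$ in which every diagonal block $\Delta'$ satisfies $\rho(\Delta')\in\{0,r(\Delta')\}$.*

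Proof: Let $R$ be the unital $\mathbb Q$-algebra generated by the coefficient matrices of $\Delta$. Linear algebra finds a basis of $R$ consisting of products of length less than $n^2$. Friedl and Rónyai [6] showed that the radical $J$ of a finite-dimensional $\mathbb Q$-algebra, and the simple ideals of $R/J$, are computable in deterministic polynomial time.

Form the filtration $\mathbb Q^n\supseteq\mathbb Q^nJ\supseteq\mathbb Q^nJ^2\supseteq\cdots$, and split each quotient using the identity elements of these simple ideals. This gives a block triangular form. The coefficients of each block $\Delta'$ generate a simple unital $\mathbb Q$-algebra $R'$.

The algebra $R'\otimes_{\mathbb Q}\mathbb C$ is a product of full matrix algebras, one for each embedding of the center of $R'$ into $\mathbb C$. Field automorphisms of $\mathbb C$ permute these embeddings transitively. Hence, over $\mathbb C$, the block $\Delta'$ is a direct sum of simple relations, any two of which differ by a change of basis and a field automorphism $\tau$ applied to the coefficients.

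For any relation $\Theta$, we have $\tau(\Theta_w)=\tau(\Theta)_{\tau(w)}$. All the summands therefore have the same minimum rank and the same generic rank. Both ranks are additive on direct sums, by Theorem 3.2, Lemma 3.3(2) and (F1). The claim follows from Theorem 3.1. ■

**Algorithm 1: Computing the minimum rank**

```
Input: an n-state transition relation Δ of degree at most k
Output: ρ(Δ), with probability at least 3/4
1  compute the diagonal blocks of Lemma 4.2;  total ← 0;
2  for each block, with size m and functions e_0, ..., e_m, do
3      j ← the largest index with e_j(0^m) ≠ 0;
4      draw w ∈ Σ^m with independent uniform coordinates in {1, ..., 4kn³};
5      if e_i(w) = e_i(0^m) for all j ≤ i ≤ m then total ← total + j;
6  return total;
```

### 4.3 Correctness and Complexity

**Theorem 4.3.** *Algorithm 1 runs in polynomial time. Its output is always at least $\rho(\Delta)$, and equals $\rho(\Delta)$ with probability at least $3/4$. In particular, mortality is in* RP. *If $d=1$ and $\det\Delta$ is not identically zero, $\rho(\Delta)$ is computable in deterministic polynomial time.*

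Proof: After Line 1, the algorithm only computes products and characteristic polynomials of rational matrices of polynomial bit size. By Theorem 3.2, $\rho(\Delta)$ is the sum of the minimum ranks of the blocks.

By Lemma 4.1, a block contributes the wrong amount only if Line 5 accepts although some $e_i$ with $i\ge j$ is nonconstant. Such an error can only increase the output. Since $\deg e_i\le kn^2$, its probability is at most $1/(4n)$ by the Schwartz–Zippel lemma [18]. There are at most $n$ blocks.

In the last case, every block has full generic rank. Hence $\rho(\Delta)$ is the total size of the blocks whose univariate determinant is constant. ■

Removing the randomness in general is exactly as hard as derandomizing ABP identity testing.

**Theorem 4.4.** *Mortality and ABP identity testing are equivalent under deterministic polynomial-time Turing reductions. This remains true for relations of the form $\Delta(x)=A+xB$ with $d=1$.*

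Proof: The entries of $\Delta_w$, as polynomials on $\Sigma^n$, have ABPs constructible in polynomial time. So do the coefficients of the characteristic polynomial of a matrix of variables [12]. By substitution, so does $e_i(w)-e_i(0^n)$. An identity test can therefore replace Lines 4 and 5 for each block.

Conversely, take an ABP with vertices $1,\dots,N$, source 1, sink $N$ and weighted adjacency matrix $W(y)$. It computes the $(1,N)$ entry $p(y)$ of $(I-W(y))^{-1}$, and $\det(I-W(y))=1$. With a new variable $y_0$, put

$$T=I-W(y)+y_0E_{N1}.$$

The matrix determinant lemma gives $\det T=1+y_0p(y)$.

Let $\Theta=TLR$, where $L$ and $R$ are lower and upper unitriangular matrices filled with new variables. The span of the values of $LR$ contains $I$, all $E_{ij}$ with $i\ne j$, and $E_{i1}E_{1i}=E_{ii}$ for $i>1$. It is thus the full matrix algebra. Since $T(0)$ is invertible, $\Theta$ is simple and has generic rank $N$.

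If $p=0$, all values of $\Theta$ are invertible. Otherwise, some value is singular. By Theorem 3.1, $\Theta$ is mortal if and only if $p\ne0$.

It remains to use only one variable. Each of $T,L,R$ is affine in its own variables, and

$$F_0+\sum_i y_iF_i=\begin{pmatrix}F_0&I\end{pmatrix}\prod_i\begin{pmatrix}I&O\\y_iF_i&I\end{pmatrix}\begin{pmatrix}I\\O\end{pmatrix}.$$

Hence $\Theta=B_1(x_1)\cdots B_s(x_s)$ for rectangular matrices $B_i$ of degree at most one in distinct variables. Arrange $s$ layers of states in a cycle, and let $\Delta(x)$ map layer $i$ to the next layer by $B_i(x)$.

For $|w|=ms$, the matrix $\Delta_w$ is block diagonal, and its first block ranges over all products of $m$ values of $\Theta$. A string of rank zero can be extended to such a length, so mortality of $\Delta$ implies that of $\Theta$.

If $\Theta$ is mortal, some string $u$ of length divisible by $s$ annihilates layer 1. Then $(u0)^s$ annihilates every layer, because a vector starting in any layer is in layer 1 at the beginning of one of the copies of $u$. ■

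The algorithm also applies to real letters when each variable has a coefficient matrix of rank at most one.

**Corollary 4.5.** *Let $\Delta(x)=A_0+\sum_{i=1}^dx_iA_i$ with rational matrices, where $\operatorname{rank}A_i\le1$ for $i\ge1$. Then the minimum rank is the same over the alphabets $\mathbb Q^d$, $\mathbb R^d$ and $\mathbb C^d$.*

Proof: Let $u$ have minimum rank $j$ among rational strings. We may assume $j\ge1$. Take a rank factorization $\Delta_u=UV$ over $\mathbb Q$, and consider $\phi(w)=\det(V\Delta_wU)$ on strings of a fixed length. It has no rational zero, since $\operatorname{rk}(uwu)\ge j$ for rational $w$.

Each coordinate of $w$ enters $V\Delta_wU$ affinely, with a coefficient of rank at most one. So $\phi$ has degree at most one in each coordinate. If it were nonconstant, we could fix all but one coordinate at suitable rational values and solve a linear equation to find a zero. Thus $\phi$ is a nonzero constant, and every complex string has rank at least $j$. ■

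This covers the closed-loop matrices $A+BKC$ of output feedback, with any number of inputs and outputs and any prescribed zero pattern of the gain $K$. The setting of [1] is that of a scalar gain.

## Chapter 5. Undecidable Variants

We now show that Theorem 4.3 depends both on the complex alphabet and on the zero target.

### 5.1 Real Letters

**Theorem 5.1.** *For every alphabet with $\{0,1\}\subseteq\Sigma\subseteq\mathbb R$, mortality is undecidable for relations with 225 states and guards of degree at most two.*

Proof: It is undecidable whether two given $15\times15$ integer matrices $A,B$ generate the zero matrix [4]. Put

$$\Delta(x)=x^2(A\otimes A)+(1-x)^2(B\otimes B).$$

A zero product of copies of $A$ and $B$ gives a string of rank zero over $\{0,1\}$.

Conversely, for a real string $w$ we have $\Delta_w=\sum_u c_u\,M_u\otimes M_u$, where $M_u$ runs over the products of $|w|$ copies of $A$ and $B$. The coefficients $c_u$ are nonnegative and not all zero. The entry in position $((i,i),(j,j))$ is $\sum_uc_uM_u[i,j]^2$. Hence $\Delta_w=O$ forces $M_u=O$ whenever $c_u>0$. ■

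### 5.2 Targets of Rank One

**Theorem 5.2.** *Given a rational relation $\Delta$ of degree one over $\Sigma=\mathbb C$ and a rational matrix $M$ of rank one, it is undecidable whether $\Delta_w=M$ for some string $w$.*

Proof: It is undecidable whether a polynomial $P\in\mathbb Z[k_1,\dots,k_s]$ has a zero in $\mathbb N^s$ [14]. Put $m=s+1$, and form a direct sum of levels $0,\dots,m$. Levels $0$ and $m$ are copies of $\mathbb C$. Each other level is the space of polynomials in $k_1,\dots,k_s$ of degree at most $\deg P$.

Let $A$ fix levels $0$ and $m$, and act on each other level $i$ by the substitution $k_i\mapsto k_i+1$. Let $B$ act as follows:

* it sends $1$ in level 0 to $P$ in level 1;
* it copies level $i$ to level $i+1$ for $1\le i<s$;
* it maps level $s$ to level $m$ by evaluation at the origin;
* it annihilates level $m$.

Then $A^{k_0}BA^{k_1}\cdots BA^{k_m}=O$ if and only if $P(k_1,\dots,k_s)=0$. Every product with more than $m$ factors $B$ vanishes.

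Let $N$ be the nilpotent Jordan block of size $m+1$, and put

$$\Delta(x)=(xI+N)\oplus(xA+B),\qquad M=N^m\oplus O .$$

The first block of $\Delta_{x_1\cdots x_\ell}$ equals $N^m$ exactly when $\prod_i(x_i+t)\equiv t^m\pmod{t^{m+1}}$. This means that exactly $m$ letters are zero and the others have product 1.

For such a string, the second block is $A^{k_0}BA^{k_1}\cdots BA^{k_m}$, where the $k_i$ are the lengths of the possibly empty runs of nonzero letters. All choices of these lengths occur with letters in $\{0,1\}$. Thus $M$ is reached if and only if $P$ has a zero in $\mathbb N^s$. ■

Table 5.1 compares these results with those for finite alphabets.

**Table 5.1: Reaching a target transition matrix**

| Alphabet and transitions | Target | Complexity | Source |
|---|---|---|---|
| Finite, integer matrices | $O$ | undecidable | [4, 15, 17] |
| Finite, nonnegative integer matrices, joint spectral radius $\le1$ | $O$ | in P | [10] |
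| $\mathbb C^d$, arbitrary polynomials | $O$ | in RP, equivalent to ABP identity testing | Theorems 4.3, 4.4 |
| $\mathbb R^d$, affine with rank-one coefficients | $O$ | in RP | Corollary 4.5 |
| $\mathbb R$, degree two | $O$ | undecidable | Theorem 5.1 |
| $\mathbb C$, degree one | rank one | undecidable | Theorem 5.2 |

## Chapter 6. Conclusion and Future Work

We studied mortality when polynomial guards extend a finite alphabet to an algebraically closed field. Each simple block either keeps its generic rank on all long strings or can be annihilated, and the minimum rank is reached within $2n^3+7n^2$ letters. Over the complex numbers, this turns an undecidable problem into one equivalent to identity testing of symbolic determinants.

Three questions remain. First, we do not know whether the cubic bound is tight; a nilpotent Jordan block gives the lower bound $n$. Second, Algorithm 1 computes the minimum rank without producing a string that attains it, and we have not bounded the algebraic degrees of the letters of such a string. Third, our results leave open the decidability of mortality for general relations $A+xB$ over the real alphabet.
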